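# The Worst-Case Memory Cost of Approximate Multiplicities on Streams with Application Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-memory criteria for duplicate preserving stream queries exclude even very simple joins, because exact multiplicities can require linear memory. We determine how far the feasible class grows if multiplicities may be approximate. We consider select-project-join (SPJ) queries without self-joins over $k\ge2$ streams with application time, and unions of such queries over the same streams. Timestamps and values are bounded by $n$, and the number of tuples per timestamp is bounded by a constant.

If the duplicate eliminating version of such a query is bounded-memory computable, then a randomized algorithm approximates its multiplicities within a factor $1+\varepsilon$ in $O(\varepsilon^{-2}\log^k n)$ bits. Our main result is that the exponent $k$ is optimal. For every $k$ we construct a union of SPJ queries that needs only bounded memory without duplicates, but $\Omega(\log^k n)$ bits for any constant-factor approximation. Application time causes this growth: for queries that ignore timestamps, the worst case is $\Theta(\log^2 n)$ for every $k$. For queries with finitely many possible answers, the feasible class is no larger than this. If the duplicate eliminating version is not bounded-memory computable, every approximation needs $\Omega(n)$ bits.

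## Introduction

A continuous query runs for as long as its input streams do, so an engine can keep only a small synopsis of what it has read. Arasu et al. (2004) characterized the SPJ queries for which a constant number of memory units is enough. Schiff and Özçep (2020) took up the question for streams with application time, where tuples arrive in timestamp order and the selection may compare timestamps. Such queries arise when ontology-level queries are transformed into queries on the data sources.

Both papers treat duplicate preserving and duplicate eliminating queries separately, and the two cases behave differently. To decide whether some value of one stream is smaller than some value of another, a minimum and a maximum suffice. To produce the right number of such pairs, an engine must know the exact rank of each new value, which takes linear memory. An application that uses multiplicities as counts can often tolerate a small relative error. This leads to two questions: which queries then become feasible, and how much memory do they need?

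We answer both for SPJ queries without self-joins and for their unions over a common set of $k$ streams. If there are finitely many possible answers, as in a counting query, then approximate duplicate preserving evaluation is possible in polylogarithmic memory exactly when duplicate eliminating evaluation is possible in bounded memory. Otherwise it needs linear memory.

Among the queries whose duplicate eliminating version needs only bounded memory, the worst-case cost of a randomized constant-factor approximation is as follows.

| Queries over $k\ge2$ streams | Bits of memory |
|---|---|
| ignoring timestamps | $\Theta(\log^2 n)$ |
| comparing timestamps | $\Theta(\log^k n)$ |

The lower bound in the second row uses a union of SPJ queries. A single SPJ query whose only comparison operator is $<$ can already require $\Omega(\log^{k-2}n)$ bits. Thus no fixed power of $\log n$ suffices once timestamps can be compared.

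The upper bounds use no special property of comparisons. For any computable selection on $k$ distinct streams, approximate multiplicities cost at most a polylogarithmic factor more memory than duplicate eliminating evaluation.

## Preliminaries

We write $[k]=\{1,\dots,k\}$. There are $k\ge 2$ streams $S_1,\dots,S_k$. A tuple has one timestamp and a fixed number of integer attributes. Different occurrences of a tuple in a bag count as different tuples.

**Definition 1.** A *join query* $Q$ is given by a computable function $\mu(p,o)$ with values in $\{0,\dots,\mu_{\max}\}$. Here $p=(p_1,\dots,p_k)$ consists of one tuple from each stream, and the *answer* $o$ is a tuple of integers of fixed length, possibly zero. If $\mu(p,o)>0$, then $p$ is a *match* for $o$, and we require each component of $o$ to occur in $p$ or in a fixed finite set of constants. A match is *completed* at its largest timestamp.

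The number $\mu(p,o)$ says how many copies of $o$ are produced by $p$.

**Definition 2.** A join query is a *comparison query* if $\mu(p,o)$ depends only on the outcomes of the comparisons $<,=,>$ among the components of $p$, the components of $o$, and the constants. A join query is *time-free* if $\mu$ does not depend on timestamps. It has *finitely many answers* if only finitely many $o$ have a match, over all possible inputs.

An SPJ query over at least two streams in the normal form of Schiff and Özçep (2020, Definition 4) is a comparison query. That form does not allow a stream to be repeated, the entries of static relations can be treated as constants, and a finite stream can be treated as a stream with a filter on its timestamp. A union of such queries over the same streams is again a comparison query. A query whose projected attributes are all bounded has finitely many answers.

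## Execution Model

Fix a constant $b\ge1$. An input is *$n$-bounded* if its timestamps lie in $[n]$, its values lie in $\{-n,\dots,n\}$, and each stream has at most $b$ tuples per timestamp. We assume that $n$ is large compared with the constants of the query and is known to the algorithm.

In step $t=1,\dots,n$, the algorithm receives the tuples with timestamp $t$ and appends answers to a write-only output. Its *memory* is the largest number of bits that it carries from one step to the next. We make no claims about running time. Hidden constants may depend on the query and on $b$, but not on $n$ or $\varepsilon$.

Let $Q_t(o)$ be the sum of $\mu(p,o)$ over the matches in the input that are completed at $t$. The *duplicate preserving* query $\dot\pi Q$ writes $Q_t(o)$ copies of $o$ in step $t$. The *duplicate eliminating* query $\pi Q$ writes $o$ once, in the first step with $Q_t(o)>0$.

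A unit of memory holds a value, a timestamp or a counter. We therefore call a query *bounded-memory computable* (*bm-computable*) if a deterministic algorithm evaluates it in $O(\log n)$ bits.

**Definition 3.** Let $\alpha>1$. An algorithm *$\alpha$-approximates* $\dot\pi Q$ if the following holds for every $n$-bounded input, every answer $o$ and every interval $\mathcal T$ of steps. With probability at least $2/3$, the number of copies of $o$ written during $\mathcal T$ lies between $R/\alpha$ and $\alpha R$, where $R=\sum_{t\in\mathcal T}Q_t(o)$.

## Indispensable Tuples

At time $t$, an unfinished match consists of tuples that have arrived and tuples that have not. We describe the second part by a context. A *$t$-prefix* $U$ is an $n$-bounded input whose timestamps are at most $t$. Its tuples from $S_j$ form the bag $U_j$.

**Definition 4.** A *$t$-context* is a triple $\gamma=(D,c,o)$. The set $D$ is a nonempty proper subset of $[k]$. The list $c$ has one tuple of $S_j$ with timestamp greater than $t$ for each $j\notin D$, and $o$ is an answer. All entries have absolute value at most $n$. For a $t$-prefix $U$, let
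$$H_\gamma(U)=\Big\{p\in\prod_{j\in D}U_j:\ \mu((p,c),o)>0\Big\}.$$

**Definition 5.** A tuple $e\in U$ is *indispensable* for $(U,t,D)$ if there is a $t$-context $\gamma=(D,c,o)$ such that $H_\gamma(U)$ is nonempty and each of its members contains $e$. We write $\rho(n)$ for the largest number of tuples of one stream that are indispensable for one triple $(U,t,D)$.

Different indispensable tuples may use different contexts.

## Example Queries

All examples have an empty project list, so they ask for the existence or the number of matches.

**Example 1.** For $j=1,\dots,4$, let $S_j$ have a value $V_j$ and a timestamp $I_j$. Consider the selection
$$(I_1<I_2)\wedge(V_1<V_3)\wedge(V_2<V_4).$$
For $a=1,\dots,r$, let $S_1$ receive $-a$ at time $2a-1$, and let $S_2$ receive $a$ at time $2a$. Future values $V_3=1-a$ and $V_4=a+1$ complete only the pair $(-a,a)$. All $r$ tuples of $S_1$ are therefore indispensable, and $\rho(2r+1)\ge r$.

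By Theorem 3 below, this query needs linear memory even without duplicates. It nevertheless satisfies conditions C1–C3 of Schiff and Özçep (2020, Theorem 2). Those conditions therefore cannot replace bm-computability as a hypothesis in our results, and our proofs do not use them.

The next two examples give the lower bounds. Let $m=k-2$. The streams are
$$B_i(X_i,I_i)\ \ (i\in[m]),\qquad A(Y_0,\dots,Y_m,J),\qquad C(Z_0,\dots,Z_m,K),$$
where $I_i$, $J$ and $K$ are timestamps.

**Example 2.** For $k\ge3$, let $Q'_k$ be the SPJ query with selection
$$(J<K)\wedge\bigwedge_{i=1}^m\big((I_i<J)\wedge(X_i<Y_i)\wedge(X_i<Z_i)\big).$$
The query $\pi Q'_k$ is bm-computable. Let $x(t)$ be the vector of the smallest $X_i$ received before step $t$, with $\infty$ for an empty stream. Call an $A$-tuple with timestamp $J$ *enabled* if $x_i(J)<Y_i$ for all $i\in[m]$. A later $C$-tuple forms a match with it exactly if it is enabled and $x_i(J)<Z_i$ for all $i\in[m]$.

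The vector $x(t)$ never increases, so the latest enabled tuple is at least as useful as all earlier ones. It suffices to store the current minima, their values at the latest enabled tuple, and a bit that says whether the answer has been written.

**Example 3.** For $k\ge2$, let $Q_k$ have the selection
$$(J<K)\wedge\bigwedge_{i=1}^m(I_i<K)\wedge\Big[\bigvee_{i=1}^m(I_i\ge J)\ \vee\ \Big((Y_0<Z_0)\wedge\bigwedge_{i=1}^m\big((X_i<Y_i)\wedge(X_i<Z_i)\big)\Big)\Big].$$
Distinguishing $I_i<J$, $I_i=J$ and $I_i>J$ for each $i$ expresses $Q_k$ as a disjoint union of $3^m$ SPJ queries over the same streams.

The query $\pi Q_k$ is bm-computable as well. The algorithm records which streams are nonempty and whether the answer has been written. It also raises a flag once some $B_i$-tuple is at least as late as some $A$-tuple.

While the flag is down, all $B_i$-tuples precede all $A$-tuples. The algorithm then stores the minima $x_i$ of the $X_i$ and the least $Y_0$ among the $A$-tuples with $x_i<Y_i$ for all $i\in[m]$. These values decide whether a later $C$-tuple completes a match. Once the flag is up, a later $C$-tuple completes a match exactly if $A$ and all $B_i$ were nonempty before its time step.

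## Duplicate Preserving Queries

This section states the upper bounds and the lower bounds for approximate evaluation. The proofs are in the appendix.

**Theorem 1.** *Let $Q$ be a join query over $k\ge2$ streams, and let $0<\varepsilon\le1$. Then $\dot\pi Q$ can be $(1+\varepsilon)$-approximated*

*(a) by a randomized algorithm in $O(\varepsilon^{-2}(\rho(n)+1)\log^k n)$ bits;*

*(b) by a randomized algorithm in $O(\varepsilon^{-2}(\rho(n)+1)\log^2 n)$ bits, if $Q$ is time-free;*

*(c) by a deterministic algorithm in $O(\varepsilon^{-2}(\rho(n)+1)\log^{2k+2} n)$ bits.*

The randomized algorithm stores weighted tuples. If a tuple carries only a small share of the matches in every context, a fair coin decides whether it is deleted or its weight is doubled. Few tuples can carry a large share, because sampling each stream at a suitable rate tends to make such tuples indispensable. A context involves at most $k-1$ past streams, and each of them has $O(\log n)$ essentially different sampling rates. This gives $k-1$ logarithmic factors. The size of a tuple gives one more.

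The next theorem shows that all these factors are needed.

**Theorem 2.** *Fix $\alpha>1$. Each of the following queries has a bm-computable duplicate eliminating version. Every randomized $\alpha$-approximation of its duplicate preserving version needs*

*(a) $\Omega(\log^k n)$ bits for the union $Q_k$, where $k\ge2$;*

*(b) $\Omega(\log^{k-2}n)$ bits for the single SPJ query $Q'_k$, where $k\ge3$;*

*(c) $\Omega(\log^2n)$ bits for the time-free query with selection $Y_0<Z_0$ over the same $k\ge2$ streams.*

*The hidden constants depend on $k$ and $\alpha$. The bounds hold even if the algorithm only has to estimate the total number of matches at the end of the input.*

In the hard input for (a), the values of each $B_i$ have geometrically growing frequencies. Stream $A$ then fills a grid of $\Theta(\log^{k-1}n)$ cells, with $\Theta(\log n)$ bits in each cell. A single $C$-tuple addresses one cell. Many other cells also join with this tuple, but their contributions decrease exponentially with the distance from the addressed cell. A constant-factor estimate therefore reveals whether the addressed cell contributes.

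## Duplicate Eliminating Queries

This section relates $\rho$ to duplicate eliminating evaluation.

**Theorem 3.** *Let $Q$ be a join query.*

*(a) Every algorithm that evaluates $\pi Q$ correctly with probability at least $2/3$ needs $\Omega(\rho(n))$ bits. So does every $\alpha$-approximation of $\dot\pi Q$, for any $\alpha$.*

*(b) If $Q$ is a comparison query, then $\rho(n)=O(1)$ or $\rho(n)=\Omega(n)$.*

*(c) If $\rho(n)=O(1)$ and $Q$ has finitely many answers, then $\pi Q$ is bm-computable.*

By (a) and Theorem 1, an algorithm for $\pi Q$ with $d(n)$ bits implies a $(1+\varepsilon)$-approximation of $\dot\pi Q$ with $O(\varepsilon^{-2}(d(n)+1)\log^k n)$ bits, for every join query. For a comparison query, (a) and (b) show that bm-computability of $\pi Q$ forces $\rho(n)=O(1)$. Together with (c), this gives the results announced in the introduction.

**Corollary 1.** *Let $Q$ be a comparison query over $k\ge2$ streams, and let $0<\varepsilon\le1$.*

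1. *If $\pi Q$ is bm-computable, then $\dot\pi Q$ can be $(1+\varepsilon)$-approximated in $O(\varepsilon^{-2}\log^kn)$ bits with randomization and in $O(\varepsilon^{-2}\log^{2k+2}n)$ bits without. If $Q$ is also time-free, then $O(\varepsilon^{-2}\log^2n)$ bits suffice with randomization. For fixed $\varepsilon$ and every $k$, each of the two randomized bounds is attained by some query.*
2. *If $Q$ has finitely many answers and $\pi Q$ is not bm-computable, then every approximation of $\dot\pi Q$ needs $\Omega(n)$ bits.*

Part 1 needs the requirement that a match takes exactly one tuple from each stream. Consider, with an empty project list, the equality self-join of a stream $S$ and the union $(S\times T)\cup\sigma_{S.V=T.V}(S\times T\times T')$. Without duplicates, both only test whether streams are nonempty. With duplicates, the output of a single step reveals in the first case whether a value is new or frequent. In the second case it reveals whether $S$ and $T$ share a value. Both tasks need $\Omega(n)$ bits by the indexing bound stated in the appendix.

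## Related Work

Arasu et al. (2004) give the bounded-memory characterization without application time, together with linear lower bounds for the remaining queries. The query class and the execution model used here come from Schiff and Özçep (2020). Both papers study exact evaluation. Berendsohn (2025) studies the memory needed to detect permutation patterns, which also combine arrival order with value comparisons. For two streams, the query $Y_0<Z_0$ asks for ranks with relative error. Theorem 2(c) and the case $k=2$ of Theorem 2(a) are essentially the known lower bound for that problem, and the geometric frequencies come from there (see Cormode et al. 2021). The construction for larger $k$ is the new part.

The closest general results concern constraint satisfaction, and $\rho$ is an analogue of the *non-redundancy* used in that area. Brakensiek and Guruswami (2025) show that non-redundancy determines the size of sparsifiers up to polylogarithmic factors. Sharma and Velusamy (2026) and Brakensiek et al. (2026) use it to characterize the streaming space of satisfiability, and the latter also treat the approximate minimum number of violated constraints. Parts (a) and (c) of Theorem 3 follow the pattern of their results on satisfiability.

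In that work, the quantity preserved for each assignment is a sum over individual stream items, and it does not depend on their order. Here it is a polynomial of degree up to $k-1$ in the weights of the stored tuples. Theorem 1 extends the connection between decision and approximation to this setting. Theorem 2 shows that the overhead then grows with $k$ and determines its exponent.

Dell, Lapinskas and Meeks (2022a; 2022b) reduce approximate counting to decision in an oracle model. They show that $\log^{\Theta(k)}n$ colourful independence queries are necessary and sufficient for $k$-uniform hypergraphs. We take from this line of work the idea of sampling each class at its own rate. Their lower bound concerns black-box reductions and does not bound the memory of stream algorithms.

Sensitivity sampling is due to Langberg and Schulman (2010). Varadarajan and Xiao (2012) bound total sensitivity by the size of a coreset for the maximum times one logarithm, which corresponds to the case $|D|=1$ of our Lemma 2. Kyng et al. (2017) analyze repeated resampling by martingales. Our deterministic algorithm adapts the merge-and-reduce method that goes back to Bentley and Saxe (1980).

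## Conclusion and Future Work

For comparison queries with finitely many answers, approximation makes duplicate preserving evaluation feasible exactly as far as duplicate eliminating evaluation is bm-computable. With randomization and constant relative error, the worst-case price is $\Theta(\log^kn)$ bits for $k$ streams with application time. It is $\Theta(\log^2n)$ bits if timestamps are ignored.

Three quantitative questions remain open. For a single SPJ query without union and $k\ge3$, our bounds leave the worst-case exponent between $\max(2,k-2)$ and $k$. For deterministic algorithms they leave it between $k$ and $2k+2$. We have also not determined the optimal dependence on $\varepsilon$.

## Appendix: Proofs

The lower bounds use the following standard fact (see Miltersen et al. 1998).

**Indexing bound.** *Alice holds $v\in\{0,1\}^r$, and Bob holds $j\in[r]$ and $v_1,\dots,v_{j-1}$. They share random coins, and Alice sends one message. If Bob determines $v_j$ with probability at least $2/3$ for all $v$ and $j$, then the message has $\Omega(r)$ bits.*

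Indeed, let $v$ be uniform and condition on the coins. The chain rule and Fano's inequality give
$$I(v;\mathrm{message})=\sum_j I(v_j;\mathrm{message}\mid v_1,\dots,v_{j-1})\ge(1-H_2(1/3))\,r,$$
where $H_2$ is the binary entropy function.

## Proof of Theorem 1

Tuples carry positive integer weights $w(e)$. The weight $w(p)$ of a list of tuples is the product of their weights, and the weight of a set of lists is the sum of their weights. To *sample a bag at scale $x$* means to keep each tuple $e$ independently with probability $1-\exp(-w(e)/x)$. This probability is at most $w(e)/x$. It is at least $w(e)/(2x)$ if $x\ge w(e)$.

**Lemma 1.** *Let $m\ge0$, let $U_1,\dots,U_m$ be weighted bags of total weight at most $W$ each, and let $G\subseteq U_1\times\dots\times U_m$. Let $\Delta(G)$ be the set of $x\in[W]^m$ with the following property: if each $U_j$ is sampled at scale $x_j$, then some member of $G$ survives with probability at least $2^{-m}$. Then $|\Delta(G)|\ge w(G)$.*

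*Proof.* We use induction on $m$. For $m=0$, either $G$ is empty, or $G$ consists of the empty list and both sides equal $1$.

Let $m\ge1$. For $u\in U_1$ put $G_u=\{p:(u,p)\in G\}$. For $y\in[W]^{m-1}$, let $\nu(y)\le W$ be the total weight of the tuples $u$ with $y\in\Delta(G_u)$.

Suppose that $1\le x_1\le\nu(y)$. With probability $1-\exp(-\nu(y)/x_1)>1/2$, one of these tuples $u$ survives at scale $x_1$. The other bags are sampled independently of $U_1$. Conditional on such a sample of $U_1$, a member of $G_u$ therefore survives with probability at least $2^{-(m-1)}$. Hence $(x_1,y)\in\Delta(G)$, and
$$|\Delta(G)|\ge\sum_y\nu(y)=\sum_u w(u)\,|\Delta(G_u)|\ge\sum_u w(u)\,w(G_u)=w(G).\qquad\square$$

For a weighted $t$-prefix $U$ and a $t$-context $\gamma=(D,c,o)$, let
$$f_\gamma=\sum_{p\in H_\gamma(U)}\mu((p,c),o)\,w(p).$$
Let $f_\gamma(e)$ be the part of this sum in which $p$ contains $e$. The *sensitivity* $s(e)$ is the maximum of $f_\gamma(e)/f_\gamma$ over all $t$-contexts with $f_\gamma>0$. We write $s_D(e)$ for the maximum over those contexts whose first component is $D$. An empty maximum is $0$.

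**Lemma 2.** *Let $U$ be a weighted $t$-prefix whose total weight is at most an integer $W\ge2$. For each $D$ and each $i\in D$,*
$$\sum_{e\in U_i}s_D(e)=O\big(\rho(n)\log^{|D|}W\big).$$
*Consequently, $\sum_{e\in U}s(e)=O(\rho(n)\log^{k-1}W)$. If $Q$ is time-free, then $\sum_{e\in U}s(e)=O(\rho(n)\log W)$.*

*Proof.* Let $m=|D|-1$, and let $\mathcal Z$ be the set of powers of two in $[2,2^{m+2}W^{m+1}]$. For $x\in[W]^m$, let $|x|$ be the product of its entries.

Given $z\in\mathcal Z$ and $x\in[W]^m$, sample $U_i$ at scale $z$ and the bags $U_j$ with $j\in D\setminus\{i\}$ at the scales listed in $x$. The resulting sample $U'$ is a $t$-prefix. Let $P_e(z,x)$ be the probability that $e$ belongs to $U'$ and is indispensable for $(U',t,D)$. By Definition 5,
$$\sum_{e\in U_i}P_e(z,x)\le\rho(n)\qquad\text{for all }z,x.\tag{1}$$

Fix $e\in U_i$ with $s_D(e)>0$, and fix a context $\gamma$ that attains the maximum. Put $M=w(H_\gamma(U))\le W^{m+1}$ and $G=\{p:(e,p)\in H_\gamma(U)\}$. Then
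$$w(e)w(G)\le M\qquad\text{and}\qquad s_D(e)\le\mu_{\max}\,\frac{w(e)w(G)}{M}.$$

Let $x\in\Delta(G)$. The expected number of surviving members of $G$ is at most $w(G)/|x|$ and at least $2^{-m}$. Hence $|x|\le2^mw(G)$. Let $z$ be the power of two with
$$2^{m+1}M/|x|\ \le\ z\ <\ 2^{m+2}M/|x|.$$
Then $z\ge2M/w(G)\ge2w(e)$, and so $z\in\mathcal Z$.

At the scales $(z,x)$, the expected number of surviving members of $H_\gamma(U)$ that avoid $e$ is at most $M/(z|x|)\le2^{-m-1}$. Consider the event that some member of $G$ survives and no member of $H_\gamma(U)$ avoiding $e$ survives. Its probability is at least $2^{-m}-2^{-m-1}=2^{-m-1}$, and it is independent of the survival of $e$. If it occurs and $e$ survives, then $\gamma$ shows that $e$ is indispensable. Therefore
$$P_e(z,x)\ge\frac{w(e)}{2z}\,2^{-m-1}\ge\frac{w(e)\,|x|}{4^{m+2}M}.$$
Divide by $|x|$, sum over $x\in\Delta(G)$, and apply Lemma 1:
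$$\sum_{z\in\mathcal Z}\ \sum_{x\in[W]^m}\frac{P_e(z,x)}{|x|}\ \ge\ \frac{w(e)w(G)}{4^{m+2}M}\ \ge\ \frac{s_D(e)}{4^{m+2}\mu_{\max}}.$$
Now sum over $e$. By (1) and the bound $\sum_x1/|x|\le(1+\ln W)^m$,
$$\sum_{e\in U_i}s_D(e)\le4^{m+2}\mu_{\max}\,\rho(n)\,|\mathcal Z|\,(1+\ln W)^m.$$
Since $|\mathcal Z|=O(\log W)$, this is the first claim. The second follows by summing over $D$ and $i$, because $|D|\le k-1$.

Finally, let $Q$ be time-free, let $e\in U_i$, and let $\gamma=(D,c,o)$ be a $t$-context with $i\in D$. The existence of $\gamma$ implies $t<n$. For $q\in\prod_{j\in D\setminus\{i\}}U_j$, form a $t$-context $\gamma_q$ with first component $\{i\}$ by adding the tuples of $q$ to $c$, with their timestamps changed to $n$. Then
$$f_\gamma=\sum_qw(q)f_{\gamma_q}\qquad\text{and}\qquad f_\gamma(e)=\sum_qw(q)f_{\gamma_q}(e).$$
It follows that $s(e)\le s_{\{i\}}(e)$, and the first claim applies with $|D|=1$. $\square$

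### Parts (a) and (b)

Let $N=kbn$, which bounds the number of input tuples, and let $\delta=\varepsilon^2/(128k)$. The algorithm keeps a weighted bag $U$ and does the following in step $t$.

1. It adds the new tuples to $U$ with weight $1$.
2. For each answer $o$ and each match $p$ for $o$ within $U$ that is completed at $t$, it writes $\mu(p,o)w(p)$ copies of $o$.
3. While some $e\in U$ has $s(e)\le\delta$, it *flips* such a tuple: a fair coin decides whether $e$ is deleted or $w(e)$ is doubled. Sensitivities are recomputed after each flip. If a weight reaches $12N$, the algorithm aborts.

Each tuple is flipped $O(\log N)$ times, so the whole process has bounded length.

*Memory.* Unless the algorithm has aborted, the total weight is at most $12N^2$, and every tuple left after stage 3 has sensitivity greater than $\delta$. By Lemma 2, there are $O(\delta^{-1}\rho(n)\log^{k-1}n)$ such tuples, or $O(\delta^{-1}\rho(n)\log n)$ if $Q$ is time-free. A tuple and its weight take $O(\log n)$ bits.

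*Aborting.* Give weight $1$ to tuples that have not yet arrived and weight $0$ to deleted tuples. The weight of a fixed tuple is then a nonnegative martingale that starts at $1$. It reaches $12N$ with probability at most $1/(12N)$. The algorithm therefore aborts with probability at most $1/12$.

*Accuracy.* Fix the input, an answer $o$ and an interval $\mathcal T$. Consider all matches $p$ for $o$ in the full input that are completed during $\mathcal T$. Call $p$ *pending* until stage 2 of the step at which it is completed. While it is pending, its value is $\mu(p,o)w(p)$ under the current weights. Afterwards its value stays fixed.

Let $R$ be the sum of all these values. Let $R_e$ be the sum of the values of the pending matches that contain $e$. The initial value $R_0$ of $R$ is the correct number of copies. If there is no abort, the final value of $R$ is the number of copies written. If $R_0=0$, nothing is written, so assume $R_0>0$.

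No tuple occurs twice in a match. A flip of $e$ therefore changes $R$ by $\pm R_e$, and it leaves the conditional expectation of every $R_{e'}$ unchanged.

Suppose that $e$ is flipped in step $t$. Every pending match has a tuple later than $t$. Group the pending matches by their tuples later than $t$. Apart from matches that lie entirely in the future, each group has total value $f_\gamma$ for a $t$-context $\gamma$, and it contributes $f_\gamma(e)\le\delta f_\gamma$ to $R_e$. Hence
$$R_e\le\delta R\qquad\text{whenever $e$ is flipped.}\tag{2}$$

Stop the process when $|R-R_0|>\varepsilon R_0/2$ first holds, or when the algorithm ends or aborts. Let $R_*$ be the value of $R$ at that point, and put $a=2\delta R_0$. By (2), each flip of the stopped process starts with $R_e\le a$. Define
$$\varphi(y)=\begin{cases}y(4a-y)&\text{if }0\le y\le2a,\\4a^2&\text{if }y\ge2a,\end{cases}\qquad\qquad\Phi=\sum_{e'}\varphi(R_{e'}),$$
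where the sum ranges over all input tuples. The function $\varphi$ is nonnegative, nondecreasing and concave, and $\varphi(y)\le4ay$. Each match contains $k$ tuples, so initially $\Phi\le4akR_0$.

Stage 1 does not change $\Phi$, and stage 2 cannot increase it. Neither stage changes $R$. In a flip of $e$, no term with $e'\ne e$ increases in expectation, by concavity. For the term of $e$ we use
$$\tfrac12\big(\varphi(0)+\varphi(2y)\big)=\varphi(y)-y^2\qquad(0\le y\le a).$$
The flip thus lowers the conditional expectation of $\Phi$ by at least $R_e^2$. Martingale increments are orthogonal and $\Phi\ge0$, so
$$\mathbb E\,(R_*-R_0)^2=\mathbb E\sum_{\text{flips}}R_e^2\le4akR_0=8k\delta R_0^2.$$
By Chebyshev's inequality, $|R_*-R_0|>\varepsilon R_0/2$ has probability at most $32k\delta/\varepsilon^2=1/4$.

With probability at least $1-1/4-1/12=2/3$, the algorithm therefore runs to the end and writes between $(1-\varepsilon/2)R_0$ and $(1+\varepsilon/2)R_0$ copies. Since $1-\varepsilon/2\ge1/(1+\varepsilon)$, parts (a) and (b) follow.

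### Part (c)

Let $\eta=\varepsilon/(4k\log_2N)$. The tuples received from each stream are partitioned into *blocks*. A block of level $l$ has $2^l$ tuples, so $l\le\log_2N$. The algorithm stores only the level of each block and a *summary*, which is a weighted sub-bag of at most $q$ of its tuples. The number $q$ is chosen below.

A new tuple forms a block of level $0$ and is its own summary, with weight $1$. Answers are written from the union of all summaries, as in stage 2 above. Then, while some stream has two blocks of the same level, they are merged into a block of the next level and the union of their summaries is reduced. Each stream has $O(\log n)$ blocks at all times.

*Reduction.* Let $E$ be the union of two summaries of $S_i$ in step $t$, so $|E|\le2q$. A *test* consists of a $t$-context $\gamma=(D,c,o)$ with $i\in D$ and one current block of $S_j$ for each $j\in D\setminus\{i\}$. Its value is $f_\gamma$, evaluated on $E$ and the summaries of the chosen blocks. There are $n^{O(1)}$ tests. We show that $E$ can be reduced to at most $q$ tuples while every test value changes by a factor within $[1-\eta,1+\eta]$.

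A reduction will multiply weights by at most $8$, so all weights stay at most $N^3$. Let $s^*(e)$ be the largest share of $e\in E$ in any test of positive value, or $0$ if there is no such test. There are $O(\log^{k-2}n)$ choices of $D$ and of the blocks. Applying Lemma 2 to each choice gives
$$\sum_{e\in E}s^*(e)\le\Gamma$$
for a fixed bound $\Gamma=\Theta((\rho(n)+1)\log^{2k-3}n)$.

Let $\delta'=c_0\eta^2/\log n$ for a small constant $c_0>0$, and let $q=\lceil4\Gamma/\delta'\rceil$. Keep the at most $q/4$ tuples with $s^*(e)>\delta'$ unchanged. Keep each other tuple independently with probability $1/8$, and multiply its weight by $8$ if it is kept. By Markov's inequality, more than $3q/4$ of the latter tuples are kept with probability at most $1/3$.

In a test of value $f>0$, the squares of the contributions of the randomly treated tuples sum to at most $\delta'f^2$. By Hoeffding's inequality, the value changes by more than $\eta f$ with probability at most $2\exp(-\eta^2/(32\delta'))$. For small enough $c_0$, these probabilities sum to less than $1/3$ over all tests. Tests of value $0$ keep their value. A suitable outcome therefore exists, and the algorithm finds one by exhaustive search.

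*Accuracy.* We maintain the following invariant. Take any $t$-context $\gamma=(D,c,o)$ and one block of $S_j$ for each $j\in D$, and let $l$ be the sum of their levels. Then $f_\gamma$ on the summaries lies between $(1-\eta)^l$ and $(1+\eta)^l$ times $f_\gamma$ on the full blocks with unit weights.

A merge adds two estimates with the same $l$, and the subsequent reduction accounts for the increase of the level. It therefore preserves the invariant.

When step $t+1$ begins, consider a $(t+1)$-context and a choice of blocks. Move any chosen new singleton blocks into $c$. Either no block remains, in which case the value is exact, or we obtain a $t$-context and the invariant applies. So the invariant carries over to step $t+1$.

The same argument covers a choice of one block from each of the $k$ streams that includes at least one new singleton. These choices partition the matches completed at $t+1$. Since $l\le k\log_2N$, the number of copies of each answer written in that step is correct within a factor $1+\varepsilon$. The same then holds for every interval.

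*Memory.* There are $O(\log n)$ summaries, each with at most $q=O(\varepsilon^{-2}(\rho(n)+1)\log^{2k}n)$ weighted tuples of $O(\log n)$ bits. $\square$

## Proof of Theorem 2

Examples 2 and 3 show that $\pi Q'_k$ and $\pi Q_k$ are bm-computable. For the query in (c), it suffices to store the least $Y_0$, the greatest $Z_0$, and flags for the nonempty streams and for the written answer.

Let $m=k-2$. Choose an integer $\lambda\ge2$ so large that
$$\theta:=\sum_{d\in\mathbb Z^{m+1}\setminus\{0\}}\lambda^{-\|d\|_1}=\Big(\frac{\lambda+1}{\lambda-1}\Big)^{m+1}-1<\alpha^{-2}.$$
Put $L=\lfloor(\log_\lambda n)/(2k)\rfloor$ and $\ell=\lfloor(\log_2n)/2\rfloor$. Both are $\Theta(\log n)$.

### Part (a)

A *cell* is a vector $g=(g_0,\dots,g_m)\in[L]^{m+1}$. Alice holds a string of $\ell L^{m+1}$ bits. She reads it as a sequence of numbers $v_g\in\{0,\dots,2^\ell-1\}$, one for each cell, each written with its most significant bit first.

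*Alice's input.* She feeds the algorithm one tuple per step, starting with the streams $B_i$. Each $B_i$ receives the value $0$ exactly $\lambda^2$ times. For $y=2,\dots,L$, it receives the value $y-1$ exactly $\lambda^{2y}-\lambda^{2y-2}$ times. Thus
$$\#\{B_i\text{-tuples with }X_i<y\}=\lambda^{2y}\qquad(y\in[L]).\tag{3}$$
Afterwards, for each cell $g$, stream $A$ receives
$$\lambda^{\,g_0+\sum_{i=1}^m(L-g_i)}\quad\text{tuples with}\quad(Y_0,\dots,Y_m)=(g_02^\ell+v_g,\ g_1,\dots,g_m).$$
Since $L\le\lambda^L$, the total number of tuples is at most
$$m\lambda^{2L}+L^{m+1}\lambda^{(m+1)L}\le(k-1)\lambda^{2(k-1)L}\le(k-1)\,n^{1-1/k}<n$$
for large $n$. All values are below $(L+1)2^\ell\le n$. Alice runs the algorithm through step $n-1$ and sends its memory to Bob. No match has been completed so far.

*Bob's input.* Bob wants some bit of some $v_h$, and he knows the more significant bits of $v_h$. Let $z$ be the $\ell$-bit number that consists of these known bits, followed by a $1$ and then zeros. The wanted bit is $0$ exactly if $v_h<z$. In step $n$, Bob supplies one $C$-tuple with
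$$(Z_0,\dots,Z_m)=(h_02^\ell+z,\ h_1,\dots,h_m).$$

*The number of matches.* All $B_i$-tuples precede all $A$-tuples, which precede the $C$-tuple. The selection of $Q_k$ therefore reduces to its value comparisons. The tuples of cell $g$ satisfy $Y_0<Z_0$ exactly if $g_0<h_0$, or $g_0=h_0$ and $v_g<z$. Call such a cell *active*. Inactive cells contribute no matches. By (3), an active cell contributes
$$\lambda^{\,g_0+\sum_{i=1}^m\left(L-g_i+2\min(g_i,h_i)\right)}$$
matches. We have $2\min(g_i,h_i)-g_i=h_i-|g_i-h_i|$, and an active cell has $g_0=h_0-|g_0-h_0|$. Its contribution is therefore
$$\Lambda\,\lambda^{-\|g-h\|_1},\qquad\text{where}\quad\Lambda=\lambda^{\,h_0+\sum_{i=1}^m(L+h_i)}.\tag{4}$$

Bob knows $\Lambda$. If $v_h<z$, then $h$ is active and there are at least $\Lambda$ matches. Otherwise $h$ is inactive, and by (4) there are at most $\theta\Lambda$ matches. An $\alpha$-approximation is at least $\Lambda/\alpha$ in the first case and at most $\alpha\theta\Lambda<\Lambda/\alpha$ in the second.

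Bob thus learns his bit with probability at least $2/3$. By the indexing bound, the memory has $\Omega(\ell L^{m+1})=\Omega(\log^kn)$ bits.

### Part (b)

We omit coordinate $0$ and set $Y_0=Z_0=0$. Alice now holds one bit for each cell $g\in[L]^m$. She feeds the $B_i$ as before. For each cell whose bit is $1$, she then feeds $\lambda^{\sum_i(L-g_i)}$ tuples with $(Y_1,\dots,Y_m)=g$ to $A$. Bob supplies a $C$-tuple with $(Z_1,\dots,Z_m)=h$ in step $n$.

By the calculation leading to (4), a cell with bit $1$ contributes $\Lambda\lambda^{-\|g-h\|_1}$ matches, now with $\Lambda=\lambda^{\sum_i(L+h_i)}$. There are at least $\Lambda$ matches if the bit of $h$ is $1$, and at most $\theta\Lambda$ otherwise. The memory therefore has $\Omega(L^m)=\Omega(\log^{k-2}n)$ bits.

### Part (c)

Give each $B_i$ a single tuple. Then apply the construction of part (a) with $m=0$ to the attributes $Y_0$ and $Z_0$, setting all other values to $0$. This gives the bound $\Omega(\ell L)=\Omega(\log^2n)$.

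In all three parts, every match is completed in the last step. An estimate of the total number of matches is therefore enough for Bob. $\square$

## Proof of Theorem 3

### Part (a)

Let $r=\rho(n)$, and let $e_1,\dots,e_r\in U_i$ be indispensable for $(U,t,D)$, with contexts $\gamma_j=(D,c_j,o_j)$. Alice holds $v\in\{0,1\}^r$. She removes from $U$ all tuples of streams outside $D$ and every $e_j$ with $v_j=0$. She runs the algorithm on the remaining prefix $U'$ through step $t$ and sends its memory. No match exists yet, because some stream is empty. Bob continues the input with the tuples of $c_j$.

Every match in the resulting input uses all of $c_j$, so the matches for $o_j$ correspond to the members of $H_{\gamma_j}(U')$. Each member of $H_{\gamma_j}(U)$ contains $e_j$, and hence no other tuple of $S_i$. The set $H_{\gamma_j}(U')$ is therefore nonempty exactly if $v_j=1$.

For either kind of algorithm, Bob learns $v_j$ with probability at least $2/3$ by observing whether $o_j$ is written after step $t$. The indexing bound gives $\Omega(r)$ bits.

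### Part (b)

The function $\rho$ is nondecreasing. Suppose that it is unbounded, and let $r\ge1$. For some $n$, choose $r$ indispensable tuples of one stream, with contexts $\gamma_1,\dots,\gamma_r$ as in part (a). Choose one member of each $H_{\gamma_j}(U)$, and delete from $U$ all tuples outside these members. The $r$ tuples remain indispensable. The reduced prefix, the contexts and $t$ together mention only $O(r)$ integers.

Let $\kappa\ge1$ be an integer that bounds the absolute values of the constants. Relabel the mentioned integers, preserving their order. Those in $[-\kappa,\kappa]$ stay fixed, those above become $\kappa+1,\kappa+2,\dots$, and those below become $-\kappa-1,-\kappa-2,\dots$.

The relabelling preserves all comparisons, the positivity of timestamps and the number of tuples per timestamp. It therefore preserves $\mu$ and indispensability. So $\rho(\kappa+c_1r)\ge r$ for a constant $c_1$ and every $r$, which gives $\rho(n)=\Omega(n)$.

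### Part (c)

The algorithm stores a sub-bag $U$ of the input and the finite set of answers already written. In step $t$, it adds the new tuples and writes every unwritten answer that has a match within $U$ completed at $t$. Then, while some tuple of the current bag $U$ is indispensable for no triple $(U,t,D)$, it deletes one such tuple. At most $k2^k\rho(n)=O(1)$ tuples remain.

By Definition 5, a deletion never makes a nonempty set $H_\gamma(U)$ empty, for any $t$-context $\gamma$. Consider a match for $o$ that is completed at $t'>t$ and consists of tuples of $U$ and future input tuples. If it uses no tuple of $U$, the deletion does not affect it. Otherwise its future tuples define a $t$-context $\gamma$ with $H_\gamma(U)\ne\emptyset$. After the deletion, the same future tuples still belong to some match for $o$ completed at $t'$.

By induction over the deletions, the algorithm finds a match for $o$ in step $t'$ exactly if $Q_{t'}(o)>0$. It therefore evaluates $\pi Q$ in bounded memory. $\square$
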